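# Average-Linkage at the Optimal Hashing Exponent via Multi-Valued Cluster Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-quadratic algorithms for average-linkage clustering represent clusters by points and search among those points. The known representations make this search slower than it is on the input points. The embedding of Lavastida, Lu, Moseley and Wang has distortion $5\sqrt3$, and that of Abboud, Cohen-Addad and Houdrouge lands in $\ell_1$, where hashing is weaker than in $\ell_2$.

This paper removes the loss. For $p\in[1,2]$, the average $\ell_p$ distance between two clusters is shown to be within a factor $1+\epsilon$ of the minimum of constantly many $\ell_p$ distances between embedded points. For all constants $c>1$ and $\eta>0$, this yields $c$-approximate average-linkage on $n$ points in $\ell_p^d$ in time $\tilde O(dn)+O(n^{1+1/(2c^p-1)+\eta})$ and space $\tilde O(dn)$. The Euclidean exponent $1/(2c^2-1)$ is that of optimal data-dependent hashing for single points.

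**Keywords:** Hierarchical Clustering, Average-linkage, Cluster Embeddings, Near Neighbor Search

## 1. Introduction

A hierarchical clustering of $n$ points is a binary tree with the points at its leaves. Average-linkage builds the tree from the bottom up. It starts from singletons and keeps merging the two clusters whose points are closest on average. A *$c$-approximate* implementation may merge any two clusters whose average distance is at most $c$ times the current minimum.

**Scalability of Average-Linkage:** Standard exact implementations take quadratic time. Approximation reduces this to about $n^{1+\rho}$ by way of approximate near neighbor (ANN) search. For single points and approximation $c$, the best hashing exponents are $\rho=1/(2c^2-1)$ in $\ell_2$ and $\rho=1/(2c-1)$ in $\ell_1$ (Andoni and Razenshteyn, 2015).

There are two known routes from Euclidean clusters to points. Abboud et al. (2019) represent clusters almost exactly in $\ell_1$, so Euclidean inputs inherit the $\ell_1$ exponent. Lavastida et al. (2021) stay in $\ell_2$, using a sparse embedding with distortion $5\sqrt3$. Their main theorem turns $\gamma$-approximate ANN search into $20\sqrt3\,\gamma(1+\epsilon)$-approximate average-linkage.

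Table 1 shows the resulting exponents. It is generous to both papers, since it credits each with optimal hashing at no further cost.

| Method | $\rho$ | $c=2$ | $c=10$ | $c=100$ |
|---|---|---|---|---|
| Abboud et al. (2019) | $1/(2c-1)$ | 0.333 | 0.053 | 0.005 |
| Lavastida et al. (2021), $c>20\sqrt3$ | $600/(c^2-600)$ | n/a | n/a | 0.064 |
| This paper | $1/(2c^2-1)$ | 0.143 | 0.005 | 0.00005 |

*Table 1: Exponents for $c$-approximate Euclidean average-linkage in time $n^{1+\rho}$, up to an arbitrarily small additive constant.*

**Research Challenges:** Can average-linkage reach the exponent available for single points? An average of Euclidean distances is a sum, so one might expect it to behave like an $\ell_1$ distance. Lowering the distortion cannot settle the question, because a map that sends each cluster to one Euclidean point needs distortion at least $\sqrt2$ (Proposition 5). The merging procedure must also avoid losing a constant factor.

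**Results:** This paper answers the question positively, for every $p\in[1,2]$.

- There is an oblivious *multi-valued* cluster embedding into $\ell_p$ with distortion $1+\epsilon$ and dimension $O(d/\epsilon^4)$ (Theorem 1).
- Near cluster search has the same hashing exponent as near neighbor search (Theorem 7). This removes the factor $5\sqrt3$ paid by Lavastida et al. (2021).
- For every $c>1$ and $\eta>0$, $c$-approximate average-linkage takes time $\tilde O(dn)+O(n^{1+1/(2c^p-1)+\eta})$ and space $\tilde O(dn)$ (Theorem 8). This is the main result. The exponent improves on both earlier routes whenever $p>1$, and the space improves on the $\tilde O(dn^{1+\rho})$ of Lavastida et al. (2021).

The first merge of a $c$-approximate algorithm is a $c$-approximate closest pair, so a smaller exponent would carry over to that problem. The value $1/(2c^2-1)$ is optimal for data-dependent hashing (Andoni and Razenshteyn, 2016). No unconditional optimality is claimed, and for $c$ near 1 closest pair has faster algebraic algorithms (Alman et al., 2016). The results are asymptotic, with constants exponential in $\mathrm{poly}(1/\epsilon)$, and no experiments are reported.

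**A New Algorithmic Technique - Multi-Valued Cluster Embeddings:** We use a short list of embeddings in place of one. No embedding on the list underestimates an average distance, and each pair of clusters is measured almost exactly by at least one of them. To find close clusters, it is then enough to search in each embedding separately.

The construction has two steps. First, each cluster is replaced by a constant number of its points and one nonnegative correction term. Average distance becomes a sum of constantly many distances. Second, by the equality case of Hölder's inequality, this sum is a single weighted $\ell_p$ distance once the relative sizes of its terms are known. The list has one entry for each guess of those sizes.

**Paper Organization:** Section 2 fixes definitions, and Section 3 builds the embedding. Sections 4 and 5 apply it to near cluster search and average-linkage. Appendix A analyzes the algorithm. Appendix B proves the statements deferred from Section 3.

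**Related Work:** The closest work is that of Lavastida et al. (2021) and Abboud et al. (2019). We take the notion of a cluster embedding and the use of correction terms from the former, and geometric thresholds from both. Moseley et al. (2021) use ANN queries for linkage methods in general metrics. Bateni et al. (2024) obtain time about $n^{1+O(1/c^2)}$ for centroid-linkage, where clusters are already points. They also point out that linkage algorithms use ANN structures adaptively, which needs care. Our random split of the clusters into two colors, with a cap on growth in each round, comes from the graph algorithm of Dhulipala et al. (2022).

Our cluster summaries are a form of 1-median coreset. Sohler and Woodruff (2018) gave dimension-free coresets that use an extra coordinate. Carmel and Krauthgamer (2026) analyze uniform samples for the 1-median through the 1-mean in Hilbert space, as we do. We additionally need a summary of constant size that fails with only polynomially small probability.

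Writing a sum of distances as a weighted sum of squares is the idea behind the iteration of Weiszfeld (1937). Enumerating the weights is in the spirit of work on product metrics (Indyk, 2004). Kaplan and Tenenbaum (2020) study hashing for set queries against single points, including under average Euclidean distance.

The matching procedure in Appendix A adapts the dense-cap decomposition of Andoni and Razenshteyn (2015) and the Gaussian filters of Andoni et al. (2017), and its exponent is theirs. We analyze it in full because points are removed as a result of earlier answers, and because we want near-linear space.

## 2. Preliminaries

**Notation:** Fix $p\in[1,2]$. A cluster is a nonempty finite multiset in $\mathbb R^d$. The symbol $\|\cdot\|_2$ also denotes the norm of a Hilbert space. The notation $\tilde O$ hides powers of $\log n$, and "with high probability" means with probability $1-O(1/n)$. Outside Section 3 and Appendix B, hidden constants may depend on $p$ and the accuracy parameters.

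**Average-Linkage:** For any clusters $A,B$, including equal or overlapping ones, let
$$\mathrm{Avg}(A,B)=\frac1{|A||B|}\sum_{x\in A}\sum_{y\in B}\|x-y\|_p .$$
This function satisfies the triangle inequality. It also has the *averaging property*: if $A$ and $B$ are partitioned into parts $A_i$ and $B_j$, then $\mathrm{Avg}(A,B)$ is the mean of the values $\mathrm{Avg}(A_i,B_j)$, weighted by $|A_i||B_j|$.

**Cluster Embeddings:** A *single-valued* embedding of a clustering has distortion $\alpha$ if it is a map $\phi$ with
$$\mathrm{Avg}(A,B)\le\|\phi(A)-\phi(B)\|_p\le\alpha\,\mathrm{Avg}(A,B)$$
for all distinct clusters $A,B$. A *multi-valued* embedding is a family of pairs of maps $(f_w,g_w)_{w\in W}$. Its distortion is defined in the same way, with $\min_{w\in W}\|f_w(A)-g_w(B)\|_p$ as the middle term. An embedding is *oblivious* if each cluster is embedded without looking at the others.

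**Known Tools:** Besides standard inequalities, we use two facts.

- (Schoenberg, 1938) For $p\in[1,2]$ there is a map $\Psi$ from $\mathbb R^d$ to a Hilbert space with $\|\Psi(x)-\Psi(y)\|_2^2=\|x-y\|_p$ for all $x,y$.
- (Feige, 2006) If $Z_1,\dots,Z_k$ are independent nonnegative random variables of mean 1, then $\Pr[\sum_iZ_i<k+1]\ge1/13$.

**Technical Assumptions:** As in Lavastida et al. (2021), the input to average-linkage is a set $S$ of $n$ points whose pairwise distances lie in $[1,\Delta]$, with $\Delta=n^{O(1)}$. Real arithmetic, elementary functions, and sampling from Gaussian and stable distributions take unit time. We assume that $n$ exceeds a suitable constant.

## 3. Multi-Valued Cluster Embeddings for Average Distance

This section proves the following theorem.

**Theorem 1** *Let $\epsilon\in(0,1]$ and $\beta\in(0,1/2)$. There are a set $W$ of size $\exp(O(\epsilon^{-4}\log(2/\epsilon)))$, depending only on $\epsilon$, and a dimension $d'=O(d/\epsilon^4)$ with the following properties.*

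1. *From a cluster $A$ alone, a randomized algorithm computes a summary in time $O(\epsilon^{-4}d|A|\log(1/\beta))$. The summary is good, in the sense defined below, with probability at least $1-\beta$.*
2. *From the summary and any $w\in W$, vectors $f_w(A),g_w(A)\in\mathbb R^{d'}$ are computed in time $O(d')$.*
3. *Whenever the summaries of $A$ and $B$ are good,*
$$\mathrm{Avg}(A,B)\le\min_{w\in W}\|f_w(A)-g_w(B)\|_p\le(1+\epsilon)\,\mathrm{Avg}(A,B).$$

Throughout the section, $\delta=\epsilon/10$ and $k=\lceil26/\delta^2\rceil$.

**Squared Euclidean Distance:** An average of squared distances splits into a squared distance between centroids and two variances (Proposition 2 of Lavastida et al., 2021). Schoenberg's map transfers this identity to unsquared distances. Let $\bar\Psi(A)$ be the mean of $\Psi(x)$ over $x\in A$, and let $V(A)$ be the mean of $\|\Psi(x)-\bar\Psi(A)\|_2^2$.

**Proposition 2** *For all clusters $A,B$,*
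$$\mathrm{Avg}(A,B)=\|\bar\Psi(A)-\bar\Psi(B)\|_2^2+V(A)+V(B).$$
*In particular, $V(A)=\frac12\mathrm{Avg}(A,A)$.*

The map $\Psi$ appears only in the analysis and is never computed.

**Summarizing a Cluster:** The size of $W$ will be exponential in the square of the sample size. We therefore cannot reach failure probability $1/\mathrm{poly}(n)$ by sampling $\Theta(\log n)$ points. We draw several samples of size $k$ and select one.

For a $k$-tuple $A'$ of points of $A$, define
$$e(A')=\|\bar\Psi(A')-\bar\Psi(A)\|_2^2,\qquad J(A')=\mathrm{Avg}(A,A')-V(A'),$$
$$t(A')=(1+\delta)J(A')-V(A').$$
Both $J(A')$ and $t(A')$ can be computed exactly in time $O(dk|A|+dk^2)$. Proposition 2 gives $J(A')=V(A)+e(A')$. Comparing values of $J$ thus compares the errors $e$, although $V(A)$ is unknown.

A *summary* of $A$ is a $k$-tuple $A'$ together with the number $t_A=t(A')$. It is *good* if $t_A\ge0$ and $e(A')\le\delta^2V(A)$.

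**Lemma 3** *In time $O(k^2d|A|\log(1/\beta))$ one can compute a summary of $A$ that is good with probability at least $1-\beta$. If the summaries of $A$ and $B$ are good, then $F(A,B):=\mathrm{Avg}(A',B')+t_A+t_B$ satisfies*
$$(1-2\delta)\,\mathrm{Avg}(A,B)\le F(A,B)\le(1+4\delta)\,\mathrm{Avg}(A,B).$$

Proposition 2 and Lemma 3 are proved in Appendix B.

**Constructing the Embedding:** Write $A'=(a_1,\dots,a_k)$ and $B'=(b_1,\dots,b_k)$. For good summaries, $F(A,B)$ is the sum of $N=k^2+1$ nonnegative terms:
$$z_0=t_A+t_B,\qquad z_{ij}=\|a_i-b_j\|_p/k^2\quad(1\le i,j\le k).\tag{1}$$
Let $h$ range over these $N$ indices, and put $L=N+\lceil N/\delta\rceil$. Let $W$ be the set of vectors $w$ of $N$ positive integers with $\sum_hw_h\le L$. For $w\in W$, set $\lambda_h=(L/w_h)^{1-1/p}$ and
$$f_w(A)=\frac{1}{1-2\delta}\Big(\lambda_0t_A,\ \big(\lambda_{ij}a_i/k^2\big)_{i,j}\Big),\qquad g_w(B)=\frac{1}{1-2\delta}\Big(-\lambda_0t_B,\ \big(\lambda_{ij}b_j/k^2\big)_{i,j}\Big).\tag{2}$$
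These vectors have dimension $d'=k^2d+1$. One more inequality completes the argument.

**Proposition 4** *For every nonnegative $z\in\mathbb R^N$ with sum $Z$,*
$$Z\le\min_{w\in W}\Big(\sum_h(\lambda_hz_h)^p\Big)^{1/p}\le(1+\delta)Z.$$

**Proof** For any $w\in W$, Hölder's inequality gives
$$Z=\sum_h\lambda_hz_h\,(w_h/L)^{1-1/p}\le\Big(\sum_h(\lambda_hz_h)^p\Big)^{1/p}\Big(\sum_hw_h/L\Big)^{1-1/p},$$
and the last factor is at most 1.

For the upper bound, assume $Z>0$ and take $w_h=\lfloor(L-N)z_h/Z\rfloor+1$. Then $w\in W$ and $Lz_h/w_h\le LZ/(L-N)\le(1+\delta)Z$. Hence
$$\sum_h(\lambda_hz_h)^p=\sum_h(Lz_h/w_h)^{p-1}z_h\le(1+\delta)^{p-1}Z^p.\qquad\blacksquare$$

**Proof of Theorem 1** We have $|W|=\binom LN\le(eL/N)^N$, which gives the size bound. The time bounds follow from Lemma 3 and (2). For good summaries and $z$ as in (1),
$$\|f_w(A)-g_w(B)\|_p=\frac1{1-2\delta}\Big(\sum_h(\lambda_hz_h)^p\Big)^{1/p}.$$
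By Proposition 4 and Lemma 3, the minimum over $w$ lies between $\mathrm{Avg}(A,B)$ and $\frac{(1+\delta)(1+4\delta)}{1-2\delta}\mathrm{Avg}(A,B)$. Since $\delta\le1/10$, the fraction is at most $1+10\delta=1+\epsilon$. ∎

**Single-Valued Embeddings:** The embedding of Lavastida et al. (2021) is single-valued and has at most $d+1$ nonzero coordinates per cluster. Theorem 1 gives up both properties. If they are kept, the distortion $5\cdot3^{1-1/p}$ of that paper can still be lowered, but for $p=2$ it cannot approach 1. The proof is in Appendix B.

**Proposition 5** *(a) Every clustering has an oblivious single-valued embedding with at most $d+1$ nonzero coordinates per cluster and distortion $1+2^{2-1/p}$. For $p=2$ this is less than $3.83$.*

*(b) For $p=2$ and every $\alpha<\sqrt2$, some clustering of points on a line has no single-valued embedding with distortion $\alpha$, in any dimension.*

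## 4. Near Cluster Search

Theorem 1 turns any near neighbor structure for points into one for clusters. We state the consequence for $p=2$, using the following result.

**Theorem 6 (Theorem 1.1 in Andoni and Razenshteyn, 2015)** *Fix $c>1$ and $r>0$, and let $\rho=1/(2c^2-1)$. Any $m$ points in $\ell_2^d$ can be preprocessed in time $O(dm^{1+\rho+o(1)})$ to answer queries in time $O(dm^{\rho+o(1)})$. If a fixed query has a data point within distance $r$, then with probability at least $0.99$ a data point within distance $cr$ is returned.*

**Theorem 7** *Let $p=2$. Fix $c>1$ and $\eta,r>0$, and let $\rho=1/(2c^2-1)$. Any $m$ clusters with $n$ points in total can be preprocessed in time $\tilde O(dn)+O(dm^{1+\rho+\eta})$ to answer a query cluster $Q$ in time $O(d|Q|+dm^{\rho+\eta})$. If a fixed $Q$ has a stored cluster within average distance $r$, then with probability at least $0.9$ a stored cluster within average distance $cr$ is returned.*

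**Proof** Choose $\epsilon$ so that $c'=c/(1+\epsilon)>1$ and $1/(2c'^2-1)\le\rho+\eta/2$. Summarize the stored clusters with $\beta=1/(100m)$. For each $w\in W$, build the structure of Theorem 6 on the points $f_w(C)$, with radius $(1+\epsilon)r$ and approximation $c'$.

Given $Q$, summarize it with $\beta=1/100$ and query the $w$-th structure with $g_w(Q)$, for every $w$. Return any answer whose embedded distance is at most $cr$.

All summaries are good with probability at least $0.98$. In that case any returned cluster is within average distance $cr$. Moreover, if $\mathrm{Avg}(C,Q)\le r$, then $\|f_w(C)-g_w(Q)\|_2\le(1+\epsilon)r$ for some $w$. The structure for this $w$ answers with probability at least $0.99$. ∎

## 5. Fast Approximate Average-Linkage

We now come to the main result.

**Theorem 8** *Fix $p\in[1,2]$, $c>1$ and $\eta>0$. There is a randomized algorithm that, given $n$ points in $\ell_p^d$, runs in time*
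$$\tilde O(dn)+O\big(n^{1+\frac1{2c^p-1}+\eta}\big)$$
*and space $\tilde O(dn)$. With high probability it outputs a complete sequence of $n-1$ merges, each of which is $c$-approximate for average-linkage.*

The algorithm reduces average-linkage to the following problem on points.

**Definition 9 (Near Matching)** *Let $X,Y$ be finite multisets in $\ell_p^d$. A $(\gamma,r)$-near matching is a set of disjoint pairs $(x,y)\in X\times Y$, each with $\|x-y\|_p\le\gamma r$, such that no unmatched $x\in X$ is within distance $r$ of an unmatched $y\in Y$.*

Algorithm 1 works in *phases* with increasing thresholds $r$. A phase consists of *rounds*, and its purpose is to eliminate all pairs of clusters with average distance at most $r$. Let $D=\lfloor\log_2n\rfloor+1$.

> **Algorithm 1** AverageLinkage$(S,\gamma,\epsilon)$
>
> Start with singleton clusters. For $i=0,1,\dots,\lceil\log_{1+\epsilon}\Delta\rceil$, set $r=(1+\epsilon)^i$ and perform the following round $\lceil144D\ln n/\epsilon\rceil$ times, with fresh randomness each time.
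>
> 1. Choose $s$ uniformly from $\{1,2,4,\dots,2^{D-1}\}$. Color each cluster red or blue, uniformly and independently.
> 2. The *guests* are the blue clusters $B$ with $s\le|B|<2s$. The *hosts* are the red clusters $A$ with $|A|\ge s$. Give each host $A$ exactly $\lceil\epsilon|A|/(2s)\rceil$ *seats*.
> 3. Summarize all hosts and guests by Theorem 1, with $\beta=n^{-4}$.
> 4. For each $w\in W$ in turn, let $X$ hold one copy of $f_w(A)$ for each free seat of each host $A$. Let $Y$ hold $g_w(B)$ for each unseated guest $B$. Compute a $(\gamma,(1+\epsilon)r)$-near matching and seat the matched guests accordingly.
> 5. Merge each host with its seated guests, one guest at a time.

**Challenge 1 - Many Merges in One Round:** A large cluster may have to absorb many small ones, so one merge per cluster per round is too slow. Unlimited merging moves the cluster and costs a constant factor. Seats resolve this. All of a host's merges in a round begin before it has grown by more than a factor $1+\epsilon$, while a host that fills its seats grows by at least $1+\epsilon/2$. Appendix A.3 turns this into the following reduction.

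**Theorem 10** *Fix $\gamma\ge1$ and $\epsilon\in(0,1]$. Suppose that $(\gamma,r)$-near matchings on at most $n$ points of $\ell_p^d$ can be computed for any $r$ in time $T(n,d)$, with failure probability at most $n^{-4}$. Then Algorithm 1 runs in time $\tilde O(dn+T(n,d'))$, where $d'=O(d)$. With high probability it completes the tree, and every merge is $\gamma(1+\epsilon)^3$-approximate.*

**Challenge 2 - Computing the Matching:** A matched point must not be used again, and which points get matched depends on the randomness of the search. Theorem 6 concerns a fixed data set and does not cover this. Appendices A.1 and A.2 give a direct algorithm.

**Theorem 11** *Fix $\gamma>1$ and $\eta>0$. A $(\gamma,r)$-near matching on at most $n$ points of $\ell_p^d$ can be computed in time $\tilde O(dn)+O(n^{1+1/(2\gamma^p-1)+\eta})$ and space $\tilde O(dn)$, with failure probability $n^{-\omega(1)}$.*

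**Proof of Theorem 8** Choose $\epsilon$ so that $\gamma=c/(1+\epsilon)^3>1$ and $1/(2\gamma^p-1)\le1/(2c^p-1)+\eta/3$. Apply Theorem 10 to the algorithm of Theorem 11, run with $\eta/3$ in place of $\eta$. The remaining factor $n^{\eta/3}$ absorbs the logarithms. Apart from the input and the tree, only one round's summaries and one matching instance are stored at a time. ∎

## 6. Conclusions and Future Work

Up to a factor $1+\epsilon$, average distance in $\ell_p$ is a minimum of constantly many $\ell_p$ distances. As a result, approximate average-linkage runs with the hashing exponent for single points.

The main open question is whether $|W|$ can be made polynomial in $1/\epsilon$, which a practical implementation would need. It is also open where the best single-valued Euclidean distortion lies between $\sqrt2$ and $1+2\sqrt2$.

## Appendix A. Analysis of Fast Average-Linkage

Sections A.1 and A.2 prove Theorem 11. Section A.3 proves Theorem 10.

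### A.1. The Matching Procedure

**Moving to the Sphere:** Scale so that $r=1$, and put $q=\lceil\ln^2n\rceil$. We use random Fourier features (Rahimi and Recht, 2007; see also Christiani, 2017). Let $\tau>0$ be a small constant. Draw $\xi_1,\dots,\xi_q\in\mathbb R^d$ with independent $p$-stable coordinates of characteristic function $u\mapsto e^{-\tau|u|^p}$. Map $x$ to the unit vector
$$\psi(x)=q^{-1/2}\big(\cos\langle\xi_j,x\rangle,\ \sin\langle\xi_j,x\rangle\big)_{j\le q}\in\mathbb R^{2q}.$$
Then $\|\psi(x)-\psi(y)\|_2^2$ is the mean of $q$ independent variables in $[0,4]$, each with expectation $2(1-e^{-\tau\|x-y\|_p^p})$. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ it is within $\tau^2$ of its expectation for all input pairs. Define
$$a^2=2\tau+\tau^2,\qquad b^2=2(1-e^{-\tau\gamma^p})-\tau^2.$$
On that event, distances at most 1 become at most $a$, and distances greater than $\gamma$ become greater than $b$. Also $b^2/a^2\to\gamma^p$ as $\tau\to0$.

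From now on we identify points with their images, which take time $\tilde O(dn)$ to compute. A pair $(x,y)$ is *near* if $\|x-y\|_2\le a$ and *allowed* if $\|x-y\|_2\le b$. It suffices to match only allowed pairs, and to match at least one end of every near pair.

**Parameters:** For a small constant $\theta\in(0,1/2]$, put
$$\alpha=1-(1+\theta)\frac{a^2}{b^2},\qquad\sigma=\frac{1-\alpha}{1+\alpha}\cdot\frac{1+\theta}{1-\theta}.$$
As $\tau,\theta\to0$, we have $\alpha\to1-\gamma^{-p}$ and $\sigma\to1/(2\gamma^p-1)$. Fix $\tau$ and $\theta$ so that $0<\alpha<1$ and $\sigma\le1/(2\gamma^p-1)+\eta/2$. In particular $b>a$. Define $M$, $t>0$ and $\Lambda$ by
$$M=\big\lceil2^{\sqrt{\log_2n}}\big\rceil,\qquad\frac{t^2}2=\frac{1+\theta}{1-\theta}\ln M,\qquad\Lambda=\big\lceil4q\,e^{(t+2)^2/(1+\alpha)}\big\rceil.$$
Since $q=M^{o(1)}$ and $t=O(\sqrt{\log M})$, we have
$$Me^{-t^2/(1+\theta)}=e^{-t^2/2},\qquad\Lambda e^{-t^2/2}=M^{\sigma+o(1)},\qquad\Lambda=M^{O(1)}.\tag{3}$$

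A vector $v$ *passes* a vector $g$ if $v\ne0$ and $\langle g,v\rangle\ge t\|v\|_2$.

**Lemma 12** *Let $g$ be a standard Gaussian vector, and let $u,v$ be unit vectors.*

1. *The vector $u$ passes $g$ with probability at most $e^{-t^2/2}$.*
2. *If $\langle u,v\rangle\le\theta$, both pass with probability at most $e^{-t^2/(1+\theta)}$.*
3. *If $\langle u,v\rangle\ge\alpha$, both pass with probability at least $q/\Lambda$.*

**Proof** Part 1 is the Gaussian tail bound. Part 2 is the same bound for the event $\langle g,u+v\rangle\ge2t$, since $\|u+v\|_2^2\le2+2\theta$.

For part 3, let $G=\langle g,u+v\rangle/2$ and $G'=\langle g,u-v\rangle/2$. These are independent centered Gaussians. The variance of $G$ lies in $[(1+\alpha)/2,1]$, and that of $G'$ is at most 1. Both vectors pass if $G\in[t+1,t+2]$ and $|G'|\le1$. This has probability at least
$$\frac{0.68}{\sqrt{2\pi}}\,e^{-(t+2)^2/(1+\alpha)}\ge\frac14e^{-(t+2)^2/(1+\alpha)}\ge\frac q\Lambda.\qquad\blacksquare$$

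**The Recursion:** Algorithm 2 maintains one global matching. The sets $X,Y$ are local to each call. A call requires that $|X|\le M^h$ and that $X$ lies in the ball of radius $R$ around $o$. The initial call has $h=H:=\lceil\log_Mn\rceil$, $o=0$ and $R=1$.

> **Algorithm 2** Match$(X,Y,h,o,R)$
>
> Return as soon as $X$ or $Y$ is empty.
>
> *Base case.* If $h=0$ or $2R\le b-a$, go through the unmatched $y\in Y$. For each, take any unmatched $x\in X$, if there is one, and match the pair if it is allowed. Then return.
>
> Otherwise let $m=M^{h-1}$.
>
> 1. For each unmatched $y\in Y$ in turn, draw $qM$ independent uniform points of $X$. Match $y$ to the first that is unmatched and allowed with $y$, if any. Afterwards delete all matched points from $X$ and $Y$.
> 2. For each $y\in Y$ with $y\ne o$, and each $u=\pm(y-o)/\|y-o\|_2$, consider the cone $K_u=\{x:\langle x-o,u\rangle>\theta\|x-o\|_2\}$. Estimate $|X\cap K_u|$ from $qM^2$ independent uniform points of the current $X$. If the estimate is at least $2m$, call Match$(X\cap K_u,\,Y,\,h,\,o+\theta Ru,\,\sqrt{1-\theta^2}\,R)$ and delete $X\cap K_u$ from $X$.
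> 3. Let $X_0$ consist of the $4m$ points of $X$ closest to $o$, or all of $X$ if there are fewer. Split $X_0$ into at most four blocks of size at most $m$. Call Match$(P,Y,h-1,o,R)$ for each block $P$, and delete $X_0$ from $X$.
> 4. Repeat $\Lambda$ times: draw a standard Gaussian $g$, and let $X_g,Y_g$ consist of the points $z$ of $X,Y$ for which $z-o$ passes $g$. Split $X_g$ into $\lceil|X_g|/m\rceil$ blocks of size at most $m$. Call Match$(P,Y_g,h-1,o,R)$ for each block $P$.

The calls made in step 2 are *cone calls*. Those made in steps 3 and 4 are *block calls*.

**Lemma 13** *Every call meets its requirements. Every chain of nested calls contains at most $H$ block calls and at most $I$ cone calls, for a constant $I$. The total number of calls is $n^{O(1)}$.*

**Proof** Only the radius in a cone call needs checking. Let $x\in X\cap K_u$ and $v=\|x-o\|_2\in[0,R]$. Then
$$\|x-o-\theta Ru\|_2^2\le v^2-2\theta^2Rv+\theta^2R^2.$$
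The right side is convex in $v$. It equals $\theta^2R^2$ at $v=0$ and $(1-\theta^2)R^2$ at $v=R$, so it is at most $(1-\theta^2)R^2$.

Each cone call multiplies $R$ by $\sqrt{1-\theta^2}$, and $b-a$ is a positive constant. This gives the bound $I$. Each block call lowers $h$, which gives the bound $H$.

A call makes at most $2n$ cone calls and at most $4+\Lambda M=M^{O(1)}$ block calls. There are at most $2^{H+I+1}$ possible sequences of call types along a chain, and $M^H\le Mn$. The total number of calls is therefore polynomial. ∎

A call that is not a base case is *accurate* if both of the following hold.

- (A) After step 1, each $y\in Y$ is allowed with fewer than $m$ points of $X$.
- (B) Every estimate in step 2 has additive error at most $m$.

If $y$ violates (A), it had at least $m\ge|X|/M$ unmatched allowed partners at its turn and missed all of them. This has probability at most $e^{-q}$. By Hoeffding's inequality, an estimate violates (B) with probability at most $2e^{-2q}$. So, conditioned on any earlier history, a call is accurate with probability $1-n^{-\omega(1)}$.

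In an accurate call, each cone call removes at least $m$ points, so there are at most $M$ cone calls. After step 2, each examined cone contains at most $3m$ points of $X$.

**Lemma 14** *In an accurate call, suppose that a near pair $(x,y)$ is still in $X\times Y$ at the start of step 4. Then*
$$\langle x-o,y-o\rangle>\alpha\|x-o\|_2\|y-o\|_2.$$
*In particular, $x\ne o$ and $y\neq o$.*

**Proof** Translate so that $o=0$. Since $x$ survived step 3, the set $X_0$ has $4m$ points, all of norm at most $\|x\|_2$. Fewer than $m$ of them are allowed with $y$. At most $3m$ points $x_0\in X_0$ satisfy $\langle x_0,y\rangle<-\theta\|x_0\|_2\|y\|_2$: such points lie in the cone around $-y$, and there are none if $y=0$.

Hence some $x_0\in X_0$ has neither property. For this point,
$$b^2<\|x_0-y\|_2^2\le\|x_0\|_2^2+\|y\|_2^2+2\theta\|x_0\|_2\|y\|_2\le(1+\theta)\big(\|x\|_2^2+\|y\|_2^2\big).$$
By the definition of $\alpha$, this gives $a^2<(1-\alpha)(\|x\|_2^2+\|y\|_2^2)$. Since the pair is near,
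$$2\langle x,y\rangle\ge\|x\|_2^2+\|y\|_2^2-a^2>\alpha\big(\|x\|_2^2+\|y\|_2^2\big)\ge2\alpha\|x\|_2\|y\|_2.\qquad\blacksquare$$

**Lemma 15** *Algorithm 2 matches only allowed pairs. With probability $1-n^{-\omega(1)}$, it matches at least one end of every near pair.*

**Proof** The first claim holds by construction.

Consider an accurate call and a near pair $(x,y)$ in its input, with neither end matched after step 1. If $x$ is deleted in step 2 or 3, the pair is passed to a recursive call. Otherwise Lemmas 14 and 12 show that step 4 passes the pair to a recursive call, except with probability at most $(1-q/\Lambda)^\Lambda\le e^{-q}$.

These bounds hold conditioned on the history before the call. Take a union bound over the $n^{O(1)}$ calls and pairs. With probability $1-n^{-\omega(1)}$, every near pair then has a matched end or reaches a base case.

In a base case, $X$ has diameter at most $b-a$. Suppose a near pair $(x,y)$ left it with both ends unmatched. Then $y$ was tested against some unmatched $x'\in X$, and $\|x'-y\|_2\le(b-a)+a=b$. So $y$ would have been matched, a contradiction. ∎

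### A.2. Running Time Analysis

The *size* of a call is $|X|+|Y|$ on entry.

**Lemma 16** *Condition on the history before a call of size $v$. The cone calls that it makes directly have expected total size at most $2Mv$. The block calls that it makes directly have expected total size at most $\Gamma v$, where $\Gamma=5+5\Lambda e^{-t^2/2}=M^{\sigma+o(1)}$.*

**Proof** Both totals are always polynomial in $n$, so the event that the call is inaccurate contributes $o(1)$ to each expectation. Assume that the call is accurate. It then makes at most $M$ cone calls, each of size at most $v$.

In step 3, each point enters at most four calls. For step 4, condition on steps 1 to 3 and consider one vector $g$. A point of $X$ enters at most one call, and does so with probability at most $e^{-t^2/2}$.

A point $y\in Y$ enters at most $1+|X_g|/m$ calls if $y\in Y_g$, and none otherwise. If $y=o$ it enters none. If $y\ne o$, at most $3m$ points of $X$ lie in the cone around $y-o$, and at most $Mm$ lie outside it. By Lemma 12 and (3), the expected number of calls that $y$ enters is at most
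$$\Pr[y\in Y_g]+\frac1m\sum_{x\in X}\Pr[x\in X_g,\ y\in Y_g]\le e^{-t^2/2}+3e^{-t^2/2}+Me^{-t^2/(1+\theta)}=5e^{-t^2/2}.$$
Summing over the $\Lambda$ vectors and all points gives the bound $\Gamma v$. The estimate for $\Gamma$ follows from (3). ∎

**Proof of Theorem 11** Group the calls by the sequence of call types that leads to them from the initial call. By Lemma 16 and induction, a group whose sequence has $i$ cone calls and $j$ block calls has expected total size at most $n(2M)^i\Gamma^j$. By Lemma 13, the expected total size of all calls is at most
$$2^{H+I+1}\,n\,(2M)^I\,\Gamma^H=n^{1+\sigma+o(1)}.$$
Here we used $H=O(\sqrt{\log n})$, $M=n^{o(1)}$ and $M^H\le Mn$.

Outside its recursive calls, a call does expected work at most $M^{O(1)}=n^{o(1)}$ times its size. The expected time of Algorithm 2 is therefore $n^{1+\sigma+o(1)}$.

Abort a run after $n^{1+\sigma+\eta/2}$ steps and restart from the empty matching, making at most $q$ runs. By Markov's inequality, all runs are aborted with probability at most $2^{-q}$. By Lemma 15, some run finishes with a wrong answer with probability $n^{-\omega(1)}$. Together with the map $\psi$, this gives the stated time and failure probability.

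The recursion has depth at most $H+I$. Each level stores $O(n)$ indices and a constant number of vectors. The space is therefore $\tilde O(dn)$. ∎

### A.3. Approximation and Correctness

A round of Algorithm 1 is *sound* if all its summaries are good and all its near matchings are correct. Conditioned on the earlier rounds and on step 1, a round is sound with probability $1-O(n^{-3})\ge1/2$. We may assume that even a failed matching call returns disjoint pairs, since this is easy to check.

**Lemma 17** *In a sound round with threshold $r$, every merge has average distance at most $\gamma(1+\epsilon)^2r$.*

**Proof** Let $r'=\gamma(1+\epsilon)r$. By the lower bound in Theorem 1, every guest seated at a host $A$ is within average distance $r'$ of $A$. This covers the first merge of $A$.

Now let a guest $B$ be merged with $A\cup U$, where $U\neq\emptyset$ is the union of the earlier guests of $A$. There are fewer than $\epsilon|A|/(2s)$ earlier guests, each of size less than $2s$. Thus $|U|\le\epsilon|A|$. By the triangle inequality and averaging,
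$$\mathrm{Avg}(U,B)\le\mathrm{Avg}(U,A)+\mathrm{Avg}(A,B)\le2r'.$$
Therefore
$$\mathrm{Avg}(A\cup U,B)\le\frac{|A|r'+2|U|r'}{|A|+|U|}\le(1+\epsilon)r'.\qquad\blacksquare$$

In the phase with threshold $r$, a pair of distinct current clusters is *close* if its average distance is at most $r$.

**Lemma 18** *Whatever the clustering at the start of a phase, with probability at least $1-n^{-2}$ no close pair remains at its end.*

**Proof** Use the potential
$$\Phi=\sum_{\{A,B\}\text{ close}}\frac1{|A||B|}.$$
Consider one round, and let $\Phi'$ be the potential after it. For a cluster $A$ present before the round, let $\hat A$ be the cluster that contains it afterwards.

By averaging, every close pair after the round has the form $\{\hat A,\hat B\}$ for some pair $\{A,B\}$ that was close before it. Hence, whether or not the round is sound,
$$\Phi'\le\sum_{\{A,B\}\text{ close before}}\frac1{|\hat A||\hat B|}.\tag{4}$$
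No term of (4) exceeds the corresponding term of $\Phi$.

Fix a close pair with $|A|\ge|B|$. With probability at least $1/(4D)$, the cluster $A$ is red, $B$ is blue, and $s\le|B|<2s$. So with probability at least $1/(8D)$, the cluster $A$ is a host, $B$ is a guest, and the round is sound.

Assume this event. By Theorem 1, some $w$ has $\|f_w(A)-g_w(B)\|_p\le(1+\epsilon)r$. After the near matching for this $w$, at least one of the following holds.

- The guest $B$ is seated. Then $|\hat B|\ge|B|+s\ge\frac32|B|$.
- The host $A$ has no free seat. Then $|\hat A|\ge|A|+s\cdot\frac{\epsilon|A|}{2s}=(1+\frac\epsilon2)|A|$.

In both cases the pair's term is multiplied by at most $1/(1+\epsilon/2)\le1-\epsilon/3$. By (4), conditioned on the earlier rounds,
$$\mathbb E[\Phi']\le\Big(1-\frac{\epsilon}{24D}\Big)\Phi.$$

At the start of the phase $\Phi\le n^2$, so at its end $\mathbb E[\Phi]\le n^2\cdot n^{-6}=n^{-4}$. A remaining close pair forces $\Phi\ge n^{-2}$. Markov's inequality completes the proof. ∎

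**Proof of Theorem 10** There are $O(\log n)$ phases and $O(\log^3n)$ rounds. A host $A$ has at most $|A|$ seats, so each matching instance has at most $n$ points. A round spends $O(dn\log n)$ time on summaries, embeddings and merges, and makes $|W|=O(1)$ matching calls. This gives the running time.

With high probability every round is sound, and no phase ends with a close pair. Assume both.

At the start of the phase with threshold $r$, all average distances between distinct clusters are at least $r/(1+\epsilon)$. For the first phase this holds because input distances are at least 1. For later phases it holds because the previous phase left no close pair. By averaging, the bound remains true after each individual merge. Lemma 17 now shows that every merge is $\gamma(1+\epsilon)^3$-approximate.

The last threshold is at least $\Delta$, so in the last phase every pair of distinct clusters is close. No close pair remains at its end, so only one cluster is left. ∎

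## Appendix B. Cluster Embedding Proofs

**Proof of Proposition 2** For $x\in A$ and $y\in B$, write
$$\Psi(x)-\Psi(y)=\big(\bar\Psi(A)-\bar\Psi(B)\big)+\big(\Psi(x)-\bar\Psi(A)\big)-\big(\Psi(y)-\bar\Psi(B)\big).$$
Take squared norms and average over independent uniform $x$ and $y$. The last two terms are independent with mean zero, so all cross terms vanish. Taking $B=A$ gives the second claim. ∎

**Proof of Lemma 3** *Finding the summary.* Draw $\lceil26\ln(1/\beta)\rceil$ independent tuples, each consisting of $k$ independent uniform points of $A$. Among those with $t(A')\ge0$, return one that minimizes $J(A')$. If there is none, return any tuple. Since $J(A')=V(A)+e(A')$, the returned tuple is good whenever some drawn tuple is good. It remains to show that one draw is good with probability at least $1/26$.

If $V(A)=0$, all points of $A$ coincide and every draw is good. Otherwise, let $A'=(a_1,\dots,a_k)$. By independence $\mathbb E[e(A')]=V(A)/k$, so Markov's inequality gives
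$$\Pr[e(A')>\delta^2V(A)]\le\frac1{k\delta^2}\le\frac1{26}.$$

The variables $Z_i=\|\Psi(a_i)-\bar\Psi(A)\|_2^2/V(A)$ are independent and nonnegative with mean 1. A centroid minimizes mean squared distance, so $V(A')\le\frac{V(A)}k\sum_iZ_i$. By Feige's inequality, with probability at least $1/13$,
$$V(A')\le(1+1/k)V(A)\le(1+\delta)J(A'),$$
which means that $t(A')\ge0$. Both conditions hold with probability at least $1/13-1/26=1/26$.

*Accuracy.* Put $x=\|\bar\Psi(A)-\bar\Psi(B)\|_2$, $x'=\|\bar\Psi(A')-\bar\Psi(B')\|_2$ and $v=V(A)+V(B)$. Proposition 2 gives $\mathrm{Avg}(A,B)=x^2+v$ and
$$F(A,B)=x'^2+(1+\delta)\big(v+e(A')+e(B')\big).$$
For good summaries, the second term lies between $v$ and $(1+\delta)(1+\delta^2)v\le(1+2\delta)v$. For the first term,
$$|x'-x|\le\sqrt{e(A')}+\sqrt{e(B')}\le\delta\sqrt{2v}.$$
Using $2x\sqrt v\le x^2+v$, we get
$$|x'^2-x^2|\le2x\delta\sqrt{2v}+2\delta^2v\le(\sqrt2\,\delta+2\delta^2)(x^2+v)\le2\delta(x^2+v).$$
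Adding the bounds for the two terms proves the lemma. ∎

**Proof of Proposition 5** (a) We rescale the coordinates used by Lavastida et al. (2021) and sharpen their analysis. Let $\mu(A)$ be the centroid of $A$, and let $\mathrm{Dev}(A)$ be the mean of $\|x-\mu(A)\|_p$ over $x\in A$. Put $\nu=2^{2-1/p}$. With $\mathbf e_i$ the $i$-th standard basis vector, embed the $i$-th cluster as
$$\phi(C_i)=(1+\nu)^{1-1/p}\Big(\mu(C_i),\ (2/\nu)^{1-1/p}\,\mathrm{Dev}(C_i)\,\mathbf e_i\Big).$$
For distinct clusters $A,B$, let $z=\|\mu(A)-\mu(B)\|_p$. Then
$$\|\phi(A)-\phi(B)\|_p^p=(1+\nu)^{p-1}\Big(z^p+(2/\nu)^{p-1}\big(\mathrm{Dev}(A)^p+\mathrm{Dev}(B)^p\big)\Big).\tag{5}$$

Apply Hölder's inequality as in Proposition 4, with weights $\frac1{1+\nu}$, $\frac{\nu/2}{1+\nu}$, $\frac{\nu/2}{1+\nu}$. It shows that (5) is at least $(z+\mathrm{Dev}(A)+\mathrm{Dev}(B))^p$. By the triangle inequality, this is at least $\mathrm{Avg}(A,B)^p$.

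For the upper bound, convexity gives $z\le\mathrm{Avg}(A,B)$ and $\mathrm{Dev}(A)\le\mathrm{Avg}(A,A)=2V(A)$. By Proposition 2, $\mathrm{Dev}(A)+\mathrm{Dev}(B)\le2\,\mathrm{Avg}(A,B)$, and so $\mathrm{Dev}(A)^p+\mathrm{Dev}(B)^p\le2^p\mathrm{Avg}(A,B)^p$. Since $(2/\nu)^{p-1}2^p=\nu$, expression (5) is at most $(1+\nu)^p\mathrm{Avg}(A,B)^p$.

(b) Let $C_0=\{0\}$. For $i=1,\dots,s$, let $C_i$ consist of $h-1$ points in $(0,1/h)$ and one point in $(h,h+1)$, with all points distinct. As $h\to\infty$, we have $\mathrm{Avg}(C_0,C_i)\to1$ and $\mathrm{Avg}(C_i,C_j)\to2$ for distinct $i,j\ge1$.

Let $\phi$ have distortion $\alpha$, and put $y_i=\phi(C_i)-\phi(C_0)$. In Euclidean space,
$$\sum_{i<j}\|y_i-y_j\|_2^2=s\sum_i\|y_i\|_2^2-\Big\|\sum_iy_i\Big\|_2^2\le s\sum_i\|y_i\|_2^2.$$
If such a map exists for every $h$, then $4\binom s2\le s^2\alpha^2$, that is, $\alpha^2\ge2(1-1/s)$. For $\alpha<\sqrt2$ this fails once $s$ is large. ∎
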